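# Closing the Gap: Exact Convergence Criteria for Interval Abstractions of Continuous Space MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partition of the state space turns a Euclidean Markov decision process into a finite interval model, which bounds the optimal expected cost from both sides. Jaeger et al. showed that, over a bounded horizon, the bounds meet under refinement if the transition density and the cost are continuous. We replace continuity of the density by a necessary and sufficient condition, a form of semicontinuity in the source state. On uniform grids, we prove convergence at almost every state for all Lipschitz systems with transition densities, whatever the noise. We also determine the exact convergence exponent on grids for kernels of any Hölder smoothness in $L^p$. In particular, Lipschitz continuity in total variation guarantees convergence in dimension one, and in no higher dimension.

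## 1 Introduction

Controllers for cyber-physical systems are often synthesized on a finite partition of a continuous state space. The error this introduces can be tracked by recording an interval of transition probabilities for each pair of regions. The resulting model gives a lower and an upper bound on the optimal expected cost. Jaeger et al. [8, Theorem 2] justify the partition refinement used in Uppaal Stratego by showing that these bounds converge over bounded horizons, provided that the transition density and the cost are continuous.

However, continuity already fails for the uniform delays of their own running example. Nor can it simply be dropped. Refinement narrows the intervals but also multiplies them, and their total width need not vanish.

In this paper we determine when the bounds converge, keeping the abstraction and the bounded horizon of [8]. Our main result (Theorem 2) is that they converge for all continuous costs and all refining sequences *if and only if* the density is semicontinuous in the source state, either from below, or from above with an integrable majorant. No regularity in the target state is needed. The proof rests on an exact criterion for a fixed sequence of partitions (Theorem 1).

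The same criterion gives more on uniform grids. There the bounds converge at almost every state whenever the dynamics are Lipschitz in the state and the transitions have densities (Theorem 3). If the kernel has smoothness $\alpha$ as a map from $[0,1]^K$ to $L^p$, the worst-case convergence exponent on grids is exactly
$$\min\{1,\ \alpha,\ 2\alpha-K/p\},$$
and convergence can fail when this number is not positive (Theorems 4 and 5).

*Related Work:* Interval models of this kind were studied by Givan et al. [4]. Error bounds linear in the granularity are classical for Lipschitz densities, both for interval-valued [1] and point-valued [3] abstractions. This is the case $\alpha=1$, $p=\infty$ of Theorem 4. Meng and Liu [9] prove a different kind of completeness, relative to a perturbed system.

A sequel to [8] proves bounded-horizon convergence for kernels that are continuous in total variation [7, Theorem 4]. It uses a richer abstraction, which retains the whole set of transition vectors of a region. Theorem 5 shows that this result does not carry over to intervals.

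The closest recent work is by Gracia and Lahijanian [5], extended to unknown dynamics in [6]. They show that a vanishing Wasserstein diameter of the transition sets suffices for convergence, and Theorem 1(a) is in the same spirit. For Lipschitz systems with bounded densities, they prove that set-valued abstractions converge uniformly, while intervals computed from reachable sets need not converge. We give conditions that are also necessary. Theorem 3 moreover shows that the *exact* intervals of [8] do converge for such systems, on grids and at almost every state.

## 2 Euclidean MDPs and Cost Bounds

In this section we recall the model and its abstraction. Distances are taken in the maximum norm, and $\operatorname{vol}$ is Lebesgue measure.

**Definition 1 (Euclidean MDP).** *An MDP is a tuple $\mathcal M=(\mathcal S,Act,T,\mathcal C,\mathcal G)$ where:*

- *$\mathcal S\subseteq\mathbb R^K$ is compact and $Act$ is a finite set of actions,*
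- *$T(s,a)$ is a probability measure on $\mathcal S$, Borel measurable in $s$,*
- *$\mathcal C:\mathcal S\times Act\times\mathcal S\to[-B,B]$ is a Borel cost function,*
- *$\mathcal G\subseteq\mathcal S$ is a Borel set of goal states.*

We say that $T$ *has densities* if every $T(s,a)$ is absolutely continuous, as is assumed in [8]. More generally, $T$ is *atomless* if no $T(s,a)$ gives positive mass to a point. The optimal expected cost over horizon $N$ is given by $V_0=0$, by $V_N=0$ on $\mathcal G$, and otherwise by
$$V_{N+1}(s)=\min_{a}\int\big(\mathcal C(s,a,t)+V_N(t)\big)\,T(s,a)(dt).$$

A *partition* $\mathcal A$ divides $\mathcal S$ into finitely many nonempty Borel *regions*, each contained in $\mathcal G$ or disjoint from it. We write $[s]$ for the region containing $s$. The *granularity* is the largest diameter of a region. A sequence of partitions is *shrinking* if its granularity tends to zero. It is *refining* if, in addition, each partition refines the previous one.

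**Definition 2 (Interval abstraction [8]).** *For $\nu\in\mathcal A$ and $a\in Act$, let $\Delta(\nu,a)$ be the set of probability vectors $\mu$ on $\mathcal A$ with*
$$l(\nu'):=\inf_{x\in\nu}T(x,a)(\nu')\ \le\ \mu(\nu')\ \le\ \sup_{x\in\nu}T(x,a)(\nu')=:u(\nu')$$
*for all $\nu'\in\mathcal A$. Let $\mathcal C^{\inf}(\nu,a,\nu')$ and $\mathcal C^{\sup}(\nu,a,\nu')$ be the infimum and supremum of $\mathcal C$ on $\nu\times\{a\}\times\nu'$. The lower bound is given by $L_0=0$, by $L_N=0$ on goal regions, and otherwise by*
$$L_{N+1}(\nu)=\min_a\min_{\mu\in\Delta(\nu,a)}\sum_{\nu'}\mu(\nu')\big(\mathcal C^{\inf}(\nu,a,\nu')+L_N(\nu')\big).$$
*The upper bound $U_N$ is defined in the same way with $\max_\mu$ and $\mathcal C^{\sup}$. The* gap *is $\Gamma^{\mathcal A}_N(s)=U_N([s])-L_N([s])$.*

The true vector $q(\nu')=T(s,a)(\nu')$ belongs to $\Delta([s],a)$, so $L_N([s])\le V_N(s)\le U_N([s])$ by induction [8, Theorem 1]. Both bounds therefore converge to $V_N(s)$ exactly when the gap vanishes. Theorem 2 of [8] states that this happens along every refining sequence if $\mathcal C$ is continuous and $T$ has a jointly continuous density.

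*Example 1.* The running example of [8] has $\mathcal S=[0,10]$ and $\mathcal G=(9,10]$. From $x\le9$, action $a$ draws $y$ uniformly from $[0,10]$ at cost $2y$. Action $b$ draws $y$ uniformly from $[x,10]$ at cost $2(y-x)+15$. The density for $b$ jumps at $y=x$, so the theorem just quoted does not apply.

## 3 Convergence under Refinement

The gap is governed by how far the interval endpoints are from summing to one.

**Definition 3 (Slack).** *For an action $a$ and a nonempty set $X\subseteq\mathcal S$, let*
$$\operatorname{lo}(X,\mathcal A)=1-\sum_{\nu'\in\mathcal A}\inf_{x\in X}T(x,a)(\nu'),\qquad \operatorname{hi}(X,\mathcal A)=\sum_{\nu'\in\mathcal A}\sup_{x\in X}T(x,a)(\nu')-1.$$
*The* slack *at $(s,a)$ is $\rho^{\mathcal A}(s,a)=\min\{\operatorname{lo}([s],\mathcal A),\operatorname{hi}([s],\mathcal A)\}$.*

Both $\operatorname{lo}$ and $\operatorname{hi}$ are nonnegative. Neither decreases when $X$ is enlarged or $\mathcal A$ is refined.

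### 3.1 Fixed Sequences of Partitions

We start with an error propagation estimate of a standard type (cf. [10]). Write $o^{\mathcal A}(s,a,t)=(\mathcal C^{\sup}-\mathcal C^{\inf})([s],a,[t])$.

**Lemma 1.** *For $s\notin\mathcal G$,*
$$\Gamma^{\mathcal A}_{N+1}(s)\le\max_a\Big\{4(N+1)B\,\rho^{\mathcal A}(s,a)+\int\big(o^{\mathcal A}(s,a,t)+\Gamma^{\mathcal A}_N(t)\big)\,T(s,a)(dt)\Big\}.$$
*Consequently,*
$$\sup_s\Gamma^{\mathcal A}_N(s)\le 2N(N+1)B\max_{s\notin\mathcal G,\,a}\rho^{\mathcal A}(s,a)+N\sup o^{\mathcal A}.\tag{1}$$

*Proof.* Let $\mu\in\Delta([s],a)$ and let $q$ be the true vector. The sums $\sum(q-\mu)^+$ and $\sum(\mu-q)^+$ are equal. The first is at most $\sum(q-l)=\operatorname{lo}([s],\mathcal A)$, and the second is at most $\sum(u-q)=\operatorname{hi}([s],\mathcal A)$. Hence $\|\mu-q\|_1\le2\rho^{\mathcal A}(s,a)$.

Since $|L_N|,|U_N|\le NB$, replacing $\mu$ by $q$ changes the sum in either recursion by at most $2(N+1)B\rho^{\mathcal A}(s,a)$. Subtracting the two recursions gives the first claim, and induction gives (1). □

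A *coordinate cost* is specified by an action $a$ and an index $k\le K$. It charges $\mathcal C(s,a,t)=t_k$ for action $a$, and $t_k+1+\operatorname{diam}\mathcal S$ for all other actions. One step with a coordinate cost already detects any slack that persists.

**Theorem 1.** *Let $(\mathcal A_i)$ be a shrinking sequence.*

*(a) Let $Z\subseteq\mathcal S$ be Borel. Suppose that for all $s\notin Z\cup\mathcal G$ and all $a$:*

- *$T(s,a)(Z)=0$ and $\rho^{\mathcal A_i}(s,a)\to0$,*
- *$\mathcal C(\cdot,a,\cdot)$ is continuous at $(s,t)$ for $T(s,a)$-almost every $t$.*

*Then $\Gamma_N^{\mathcal A_i}(s)\to0$ for all $N$ and all $s\notin Z$.*

*(b) Suppose that $s\notin\mathcal G$, that $T(s,a)$ has no atoms, and that $\rho^{\mathcal A_i}(s,a)\not\to0$. Then $\Gamma_1^{\mathcal A_i}(s)\not\to0$ for some coordinate cost.*

*Proof.* (a) The gap is zero on $\mathcal G$. For $s\notin Z\cup\mathcal G$ we use induction on $N$. The integrand in Lemma 1 is bounded and tends to zero for $T(s,a)$-almost every $t$, so dominated convergence applies.

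(b) Pass to a subsequence on which the slack is at least $\eta>0$. As $\mathcal S$ is compact and $T(s,a)$ has no atoms, there is an $r>0$ such that every closed ball of radius $2r$ has mass at most $\eta/2$. Fix a partition in the subsequence with granularity at most $r$, and choose a point $z(\nu)$ in each region.

Scale the nonnegative vectors $q-l$ and $u-q$ down to vectors $\lambda$ and $\gamma$, each of total mass $\eta$. For a set $E$ of pairs of regions, put
$$\mu_E=q+\frac1\eta\sum_{(\nu,\nu')\in E}\lambda(\nu)\gamma(\nu')\,(\mathbf 1_{\nu'}-\mathbf 1_\nu).$$
This vector sums to one and satisfies $l\le q-\lambda\le\mu_E\le q+\gamma\le u$. Hence $\mu_E\in\Delta([s],a)$.

Let $g_k$ be the one-step gap at $s$ for the coordinate cost $(a,k)$. Action $a$ attains the minimum in both recursions. In the upper bound, take $E$ to be the pairs with $z_k(\nu')>z_k(\nu)$. In the lower bound, take the remaining pairs. This gives
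$$g_k\ge\frac1\eta\sum_{\nu,\nu'}\lambda(\nu)\gamma(\nu')\,|z_k(\nu')-z_k(\nu)|.$$
For fixed $\nu'$, the regions $\nu$ with $|z(\nu)-z(\nu')|\le r$ lie in a ball of radius $2r$. Since $\lambda\le q$, they carry $\lambda$-mass at most $\eta/2$. Therefore $\sum_kg_k\ge\eta r/2$, and some fixed $k$ has $g_k\ge\eta r/(2K)$ infinitely often. □

### 3.2 Arbitrary Sequences of Partitions

We now turn the criterion into a property of $T$ alone.

**Definition 4 (Semicontinuity).** *Fix $s\in\mathcal S$ and $a\in Act$. Given a sequence $x_k\to s$ with $x_k\notin\mathcal G$, let $f_k$ and $f$ be densities of $T(x_k,a)$ and $T(s,a)$ with respect to a common $\sigma$-finite measure. At $(s,a)$, the kernel $T$ is:*

- lower semicontinuous *if, for every such sequence, $\liminf_k f_k\ge f$ almost everywhere,*
- upper semicontinuous *if, for every such sequence, $\sup_kf_k$ is integrable and $\limsup_kf_k\le f$ almost everywhere,*
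- semicontinuous *if it is one or the other.*

A common measure always exists for countably many distributions, and Lebesgue measure will do if $T$ has densities. The choice is immaterial, because passing to a dominating measure multiplies all densities by the same function. The exceptional null set may depend on $s$ and on the sequence.

**Theorem 2.** *For an atomless kernel $T$ and a goal set $\mathcal G$, the following are equivalent.*

1. *$T$ is semicontinuous at every $(s,a)$ with $s\notin\mathcal G$.*
2. *$\Gamma^{\mathcal A_i}_N(s)\to0$ for every continuous cost, every shrinking sequence, every $N$ and every $s$.*
3. *$\Gamma^{\mathcal A_i}_1(s)\to0$ for every coordinate cost, every refining sequence and every $s$.*

*The implication $1\Rightarrow2$ also holds for kernels with atoms. If $T$ is semicontinuous on the closure of $\mathcal S\setminus\mathcal G$, the convergence in 2 is uniform in $s$.*

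*Proof.* Fix an action. Write $\operatorname{lo}(X)$ and $\operatorname{hi}(X)$ for the suprema of $\operatorname{lo}(X,\mathcal A)$ and $\operatorname{hi}(X,\mathcal A)$ over all partitions. For a countable set $X$ with densities $f_x$,
$$\operatorname{lo}(X)=1-\int\inf_{x\in X}f_x,\qquad\operatorname{hi}(X)=\int\sup_{x\in X}f_x-1.\tag{2}$$
Here "$\le$" is immediate. For finite $X$, equality is attained by partitioning according to which density is least and which is greatest. The countable case follows by monotone convergence.

$1\Rightarrow2$. Let $X_r(s)=\{x\in\mathcal S\setminus\mathcal G:|x-s|\le r\}$. We claim that semicontinuity at a point $s$ in the closure of $\mathcal S\setminus\mathcal G$ implies
$$\min\{\operatorname{lo}(X_r(s)),\operatorname{hi}(X_r(s))\}\to0\quad\text{as }r\to0.\tag{3}$$
Otherwise both quantities exceed some $\eta>0$ for all $r$. Partitions are finite, so each $X_{1/j}(s)$ has a finite subset on which both still exceed $\eta$. Listing these subsets in turn gives a sequence $x_k\to s$. By (2), for every $m$,
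$$\int\inf_{k\ge m}f_k<1-\eta\qquad\text{and}\qquad\int\sup_{k\ge m}f_k>1+\eta.$$
The first inequality gives $\int\liminf f_k\le1-\eta$, which excludes lower semicontinuity. If $\sup_kf_k$ is integrable, the second gives $\int\limsup f_k\ge1+\eta$. So upper semicontinuity is excluded too, and (3) follows.

For $s\notin\mathcal G$ and granularity at most $r$ we have $[s]\subseteq X_r(s)$. Hence the slack vanishes, and Theorem 1(a) applies with $Z=\emptyset$.

For uniformity, fix $\varepsilon>0$. Cover the closure of $\mathcal S\setminus\mathcal G$ by finitely many balls, with centres $s_j$ and radii $r_j/2$, such that the minimum in (3) is at most $\varepsilon$ at $(s_j,r_j)$ for all actions. Once the granularity is at most $\min_jr_j/2$, each non-goal region lies in some $X_{r_j}(s_j)$. Now use (1) and the uniform continuity of $\mathcal C$.

$2\Rightarrow3$ is immediate.

$3\Rightarrow1$. Suppose that both kinds of semicontinuity fail at $(s,a)$, where $s\notin\mathcal G$. Interleaving two witnesses gives one sequence $x_k\to s$ that violates both. Let $Y_m=\{s\}\cup\{x_k:k\ge m\}$. By (2),
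$$\operatorname{lo}(Y_m)\ge\int(f-\liminf_kf_k)^+>0.$$
If $\sup_kf_k$ is not integrable, then $\operatorname{hi}(Y_m)=\infty$ for all $m$. Otherwise
$$\operatorname{hi}(Y_m)\ge\int(\limsup_kf_k-f)^+>0.$$
Thus both quantities exceed some $\eta>0$ that is independent of $m$. Taking common refinements, we find a refining sequence $(\mathcal B_m)$ with $\operatorname{lo}(Y_m,\mathcal B_m)>\eta$ and $\operatorname{hi}(Y_m,\mathcal B_m)>\eta$.

Let $\mathcal A_m$ consist of the set $Y_m$, the finitely many singletons in $Y_1\setminus Y_m$, and the nonempty sets $\nu\setminus Y_1$ with $\nu\in\mathcal B_m$. This is again a refining sequence. The countable set $Y_1$ is null for every $T(x,a)$, so the sums in Definition 3 are unchanged. Hence $\rho^{\mathcal A_m}(s,a)>\eta$ for all $m$, and Theorem 1(b) contradicts 3. □

A jointly continuous density is lower semicontinuous, so Theorem 2 contains the convergence theorem of [8]. By (3) and Theorem 1(a), semicontinuity may also fail on a set $Z$ that is entered with probability zero, such as the boundary of a guard. The bounds then converge outside $Z$.

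*Example 1 (continued).* If $x_k\to x\le9$, the densities for action $b$ converge at every $y\ne x$, so Theorem 2 applies. We also obtain a rate. Consider a region with infimum $x_0$ and supremum $x_1\le9$. All its densities are at least $1/(10-x_0)$ on $(x_1,10]$, so its slack is at most $(x_1-x_0)/(10-x_0)$. By (1), every partition of granularity $\delta$ has $\Gamma_N\le(70N(N+1)+4N)\,\delta$.

## 4 Grids and Convergence Rates

The bad partitions in Theorem 2 have regions of very different sizes. We now show what is gained by ruling this out, and then quantify the convergence.

### 4.1 Noisy Dynamics on Grids

Tile $\mathbb R^K$ by a lattice of half-open cubes $Q$ of side $\delta$. The nonempty sets $Q\cap\mathcal G$ and $Q\cap(\mathcal S\setminus\mathcal G)$ form a *grid* of width $\delta$.

**Theorem 3.** *Let $T(s,a)$ be the law of $F(s,a,\xi)$, where $F:\mathcal S\times Act\times\mathbb R^m\to\mathcal S$ is Borel and $\xi$ has an arbitrary distribution. Suppose that $T$ has densities, that $\mathcal C$ is continuous, and that the boundary of $\mathcal G$ in $\mathcal S$ has volume zero. Let $(\mathcal A_i)$ be grids with widths tending to zero.*

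*(a) If, for each $s\notin\mathcal G$ and each $a$, the map $F(\cdot,a,\xi)$ is almost surely differentiable at $s$, then $\Gamma_N^{\mathcal A_i}(s)\to0$ for all $N$ and all $s$.*

*(b) If each $F(\cdot,a,\xi)$ is almost surely Lipschitz, with a constant that may depend on $\xi$, then $\Gamma_N^{\mathcal A_i}(s)\to0$ for all $N$ and Lebesgue-almost all $s$.*

*Proof.* We show that $\rho^{\mathcal A_i}(s,a)\to0$ whenever $F(\cdot,a,\xi)$ is almost surely differentiable at $s$. In case (b), Rademacher's and Fubini's theorems give this differentiability outside a Borel set $Z$ of volume zero. As $T$ has densities, Theorem 1(a) then yields both parts.

Fix $\varepsilon\in(0,1/2)$. For a rational matrix $A$ and a rational $r>0$, consider the event
$$|F(x,a,\xi)-F(s,a,\xi)-A(x-s)|\le\varepsilon|x-s|\quad\text{for all }x\in\mathcal S\text{ with }|x-s|\le r.$$
Its complement is the projection of a Borel set, so it is measurable for the completed law of $\xi$. Almost surely one of these countably many events occurs. We can therefore choose disjoint subevents $\Omega_1,\dots,\Omega_J$, with parameters $(A_j,r_j)$, of total probability at least $1-\varepsilon$. Let $\kappa$ bound the operator norms of the $A_j$. The law of $F(s,a,\xi)$ restricted to $\Omega_j$ is dominated by $T(s,a)$, so it has a density $f_j$.

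Call a lattice cube *pure* if it does not meet both $\mathcal G$ and $\mathcal S\setminus\mathcal G$. The other cubes lie within distance $\delta$ of the closures of both sets. Their total volume therefore tends to zero, by the boundary assumption. Let $Q^-$ be the open cube concentric with $Q$ of side $(1-2\varepsilon)\delta$. For integrable $f\ge0$, put
$$\Phi_\delta(f)=\sum_{Q\text{ pure}}\ \inf_{|v|\le\kappa\delta}\int_{Q^--v}f.$$
Let $\delta\le\min_jr_j$ and $x\in[s]$. On $\Omega_j$, the condition $F(s,a,\xi)\in Q^--A_j(x-s)$ implies $F(x,a,\xi)\in Q$. Hence
$$1-\operatorname{lo}([s],\mathcal A)\ge\sum_j\Phi_\delta(f_j).$$

Each point is within distance $\kappa\delta$ of at most $(2\kappa+2)^K$ cubes. So, uniformly in $\delta$,
$$|\Phi_\delta(f)-\Phi_\delta(g)|\le(2\kappa+2)^K\|f-g\|_1.$$
For continuous $g\ge0$ of compact support, uniform continuity gives $\Phi_\delta(g)\to(1-2\varepsilon)^K\int g$. By approximation in $L^1$, the same limit formula holds for each $f_j$. Therefore
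$$\limsup_i\rho^{\mathcal A_i}(s,a)\le1-(1-\varepsilon)(1-2\varepsilon)^K,$$
and $\varepsilon$ was arbitrary. □

*Example 2.* The existence of densities cannot be dropped, even for two clocks. Let $\mathcal S=[0,1]^2$ and $\mathcal G=\mathcal S\setminus[0,\frac12)^2$. A non-goal state $(x,y)$ moves to $(x+\xi,y+\xi)$, with $\xi$ uniform on $[0,\frac12]$.

Take the dyadic grid of width $\delta\le\frac12$. From the lower left corner of a non-goal cell, all mass falls on the diagonal of cells through that cell. From the point at distance $\varepsilon$ below its upper left corner, mass $1-\varepsilon/\delta$ falls on the next diagonal. Thus $\sum l=0$ and $\sum u\ge2$, and the slack is $1$. By Theorem 1(b), the bounds fail to converge for some coordinate cost.

### 4.2 Rates for Smooth Kernels

For the rest of the paper let $\mathcal S=[0,1]^K$.

**Definition 5 (Smoothness).** *Let $\alpha>0$, $1\le p\le\infty$ and $d=\lceil\alpha\rceil-1$. A kernel with densities is* $(\alpha,p)$-smooth *with constant $M$ if, for each action, the map $f:\mathcal S\to L^p(\mathcal S)$ sending a state to its transition density satisfies:*

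- *$f$ is $d$ times continuously differentiable, and all partial derivatives of orders $0,\dots,d$ have norm at most $M$,*
- *those of order $d$ are Hölder continuous with exponent $\alpha-d$ and constant $M$.*

Thus $(1,1)$-smoothness is Lipschitz continuity in total variation. The next bound holds for regions of any shape, and it involves their number as well as their size.

**Theorem 4.** *Let $T$ be $(\alpha,p)$-smooth with constant $M$. Let $\mathcal A$ have $n$ regions and granularity at most $\delta\le1$. Then, for all $s$ and $a$,*
$$\rho^{\mathcal A}(s,a)\le cM(\delta+\delta^\alpha\Lambda),\qquad\Lambda=\begin{cases}n^{1/p-\alpha/K}&\text{if }\alpha<K/p,\\ \log(2n)&\text{if }\alpha=K/p\text{ and }p>1,\\ 1&\text{otherwise,}\end{cases}$$
*where $c$ depends only on $K,\alpha,p$. If $\mathcal C$ is Lipschitz, then $\sup_s\Gamma_N^{\mathcal A}(s)=O\big(N^2(\delta+\delta^\alpha\Lambda)\big)$.*

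The proof combines dyadic chaining, as in Kolmogorov's continuity criterion, with piecewise polynomial approximation (cf. [2]). The chain is stopped at a depth determined by $n$.

*Proof.* The last claim follows from the first and (1). Fix an action, and enclose $[s]$ in a closed cube $Q\subseteq\mathcal S$ of side $\delta$ with centre $x_Q$. Put $v_\nu(x)=\int_\nu(f(x)-f(x_Q))$. Since $\operatorname{lo}+\operatorname{hi}=\sum(u-l)$,
$$\rho^{\mathcal A}(s,a)\le\sum_{\nu\in\mathcal A}\sup_{x\in Q}|v_\nu(x)|.\tag{4}$$

Let $R$ be a dyadic subcube of $Q$ of depth $k$, and let $P_R$ be the Taylor polynomial of $f$ of degree $d$ at its centre. Taylor's theorem gives
$$\|f(x)-P_R(x)\|_p\le cM(2^{-k}\delta)^\alpha\qquad(x\in R).\tag{5}$$
For $k\ge1$, let $R'$ be the parent of $R$, and put $g_R(t)=\sup_{x\in R}|P_R(x)(t)-P_{R'}(x)(t)|$. By Lagrange interpolation, the supremum on $R$ of a polynomial of degree at most $d$ is at most $c$ times the sum of its absolute values at $(d+1)^K$ regularly spaced points of $R$. Applying (5) to $R$ and $R'$ at these points gives $\|g_R\|_p\le cM(2^{-k}\delta)^\alpha$.

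Let $G_k$ be the maximum of $g_R$ over the $2^{kK}$ cubes of depth $k$. Then
$$\|G_k\|_1\le\|G_k\|_p\le cM\delta^\alpha\,2^{k(K/p-\alpha)}.$$
Also, $G_0=\sup_{x\in Q}|P_Q(x)-f(x_Q)|$ satisfies $\|G_0\|_1\le cM\delta$.

For $x\in Q$, telescope along a chain of cubes containing $x$, down to depth $J$. Bounding the remainder by (5) and Hölder's inequality gives
$$|v_\nu(x)|\le\sum_{k=0}^J\int_\nu G_k+cM(2^{-J}\delta)^\alpha\operatorname{vol}(\nu)^{1-1/p}.$$
As $\sum_\nu\operatorname{vol}(\nu)^{1-1/p}\le n^{1/p}$, the right side of (4) is at most
$$cM\Big(\delta+\delta^\alpha\sum_{k=1}^J2^{k(K/p-\alpha)}+\delta^\alpha2^{-J\alpha}n^{1/p}\Big).$$
The choice $J=\lceil(\log_2n)/K\rceil$ proves the claim, except when $p=1$ and $\alpha=K$.

In that case, apply the inequality $\sup|v|\le\delta^{-1}\int|v|+\int|v'|$, valid on an interval of length $\delta$, in each coordinate. This gives
$$\sup_Q|v|\le\sum_{I\subseteq\{1,\dots,K\}}\delta^{|I|-K}\int_Q|\partial_Iv|,$$
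where $\partial_I$ differentiates once in each coordinate of $I$. By mollification this applies to each $v_\nu$, whose derivatives of order $K-1$ are Lipschitz. The map $h\mapsto(\int_\nu h)_\nu$ has norm at most one from $L^1$ to $\ell^1$. Hence $\sum_\nu|\partial_Iv_\nu|\le M$ almost everywhere for $I\neq\emptyset$, and $\sum_\nu|v_\nu|\le KM\delta$ on $Q$. So the right side of (4) is at most $cM\delta$. □

On a grid we have $n=O(\delta^{-K})$. For Lipschitz costs and a fixed horizon, the gap is then $O(\delta^\theta)$ with
$$\theta=\min\{1,\ \alpha,\ 2\alpha-K/p\},$$
up to a logarithmic factor when $\alpha=K/p\le1$ and $p>1$.

## 5 Lower Bounds

We show that the exponent $\theta$ and the thresholds $K/(2p)$ and $K/p$ cannot be improved. Let $\mathcal D_k$ be the partition of $[0,1]^K$ into half-open dyadic cubes of side $2^{-k}$, closed along the upper faces of $[0,1]^K$.

**Theorem 5.** *There are MDPs with one action, $\mathcal G=\emptyset$, cost $t_1$ and densities between $\frac12$ and $\frac32$, as follows.*

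*(a) For $\alpha\ge K/(2p)$, there is an $(\alpha,p)$-smooth kernel with $\Gamma_1^{\mathcal D_k}(0)\ge2^{-k\theta}/16$ for all $k\ge2$.*

*(b) For $K/(2p)\le\alpha<K/p$, there are an $(\alpha,p)$-smooth kernel and a refining sequence of partitions into cubes, along which $\delta^\alpha n^{1/p-\alpha/K}$ is bounded and $\Gamma_1(0)\ge1/16$.*

*(c) There is a single kernel, $(\alpha,p)$-smooth whenever $\alpha<K/(2p)$, with $\Gamma_1^{\mathcal D_k}(s)\ge3/32$ for every state $s$ and all $k\in\{4,8,16,\dots\}$.*

The idea is to give each target region its own source state, at which it receives a little extra mass. The abstraction allows all these changes at once, although no single state does.

*Proof.* Let $H=\{t\in\mathcal S:t_1\ge\frac12\}$ and $e=(\frac12,0,\dots,0)$. Given a Borel function $w:\mathcal S\times H\to[0,\frac12]$, define densities by
$$f(x)(t)=\begin{cases}1+w(x,t)&\text{if }t\in H,\\ 1-w(x,t+e)&\text{otherwise.}\end{cases}$$
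In a partition $\mathcal A$ into cubes, call a region $\nu\subseteq H$ *paired* if $\nu-e$ is also a region, up to a null set. The two regions have joint mass $2\operatorname{vol}(\nu)$ from every state. Starting from the true vector, we may therefore set $\mu(\nu)=u(\nu)$ for all paired $\nu$ and compensate on $\nu-e$, without leaving $\Delta$. The same holds with $l(\nu)$. Evaluating the cost at the centres of the cubes gives
$$\Gamma^{\mathcal A}_1(s)\ge\frac12\sum_{\nu\text{ paired}}\big(u(\nu)-l(\nu)\big).\tag{6}$$

Fix a smooth function $\varphi$ with values in $[0,1]$, compactly supported in the open unit cube and equal to $1$ at its centre. Let $\varphi_R$ be its rescaled copy on a cube $R$ of side $r$. A term $b\,\varphi_R(x)\mathbf 1_\nu(t)$ of $w$ contributes to $f$ a map whose derivatives of order $j\le d+1$ have $L^p$ norm at most $cb\operatorname{vol}(\nu)^{1/p}r^{-j}$. Since $\min\{1,h/r\}\le(h/r)^{\alpha-d}$ for $h>0$, this map satisfies the bounds of Definition 5 with constant
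$$c\,b\operatorname{vol}(\nu)^{1/p}r^{-\alpha}.\tag{7}$$
Suppose that the cubes $R$ of several terms have disjoint interiors. Any two states then meet at most two supports, so the constant of the sum is at most twice the supremum of the individual constants.

*Parts (a) and (b).* For $k\ge2$, choose nondecreasing integers $m_k\ge k$ and numbers $b_k\in(0,\frac12]$ with
$$b_k\,2^{-m_kK/p}\le2^{-(k+m_k)\alpha}.\tag{8}$$
Divide $[2^{-k-1},2^{-k}]^K$ into $2^{m_kK}$ cubes of side $r_k=2^{-k-1-m_k}$. Assign a different one, $R(k,\nu)$, to each $\nu\in\mathcal D_{m_k}$ contained in $H$, and put
$$w(x,t)=\sum_{k\ge2}\sum_\nu b_k\,\varphi_{R(k,\nu)}(x)\,\mathbf 1_\nu(t).$$
The supports in $x$ are disjoint, so $0\le w\le\frac12$. By (8), the derivatives of order $j\le d$ at scale $k$ have norm $O(r_k^{\alpha-j})$. The series thus converges together with these derivatives. By (7) and (8), the kernel is $(\alpha,p)$-smooth.

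Obtain $\mathcal B_k$ from $\mathcal D_{m_k}$ by merging the cubes inside $[0,2^{-k})^K$. This gives a refining sequence, whose paired regions have total volume at least $\frac12-2^{-kK}\ge\frac14$. The region of $0$ contains the centre of $R(k,\nu)$. At that centre $w=b_k$ on $\nu$, whereas $w(0,\cdot)=0$. Hence $u(\nu)-l(\nu)\ge b_k\operatorname{vol}(\nu)$, and (6) gives
$$\Gamma_1^{\mathcal B_k}(0)\ge b_k/8.$$

For (a) with $\theta=2\alpha-K/p$, take $m_k=k$ and $b_k=2^{-k\theta}/2$. Then (8) holds and $\mathcal B_k=\mathcal D_k$. If $\theta=\alpha$, use $w(x,t)=x_1^\alpha/2$ instead, for which (6) gives $2^{-k\alpha}/8$. If $\theta=1$, use $w=0$, for which the cost intervals alone give a gap of $2^{-k}$.

For (b), take $b_k=\frac12$ and $m_k=\lceil k\alpha/(K/p-\alpha)\rceil\ge k$. Then (8) holds, and
$$\delta^\alpha n^{1/p-\alpha/K}\le2^{-k\alpha+m_k(K/p-\alpha)}\le2^{K/p-\alpha}.$$

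*Part (c).* We use the scales $k\in\{4,8,16,\dots\}$. For each $Q\in\mathcal D_k$, assign to each $\nu\in\mathcal D_k$ contained in $H$ a different cube $R(Q,\nu)\in\mathcal D_{2k}$ inside $Q$. Call $R(Q,\nu)\times\nu$ a *block* of scale $k$. Keep a block if it is disjoint from all blocks of smaller scales, and let $w$ be the sum of $\frac12\varphi_{R(Q,\nu)}(x)\mathbf 1_\nu(t)$ over the kept blocks.

The kept blocks are disjoint, so $0\le w\le\frac12$. By (7), scale $k$ contributes a smoothness constant of at most $c\,2^{k(2\alpha-K/p)}$. These constants are summable when $\alpha<K/(2p)$.

Fix $Q\in\mathcal D_k$. Each smaller scale $j$ has $2j\le k$, so $Q$ lies in a single cube of $\mathcal D_{2j}$. Hence $Q\times H$ meets at most one block of scale $j$. The second factors of these blocks are unions of cubes of $\mathcal D_k$, with total volume at most $\sum_{j\ge4}2^{-jK}\le\frac18$. The remaining cubes $\nu\subseteq H$ therefore have total volume at least $\frac38$.

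For each such $\nu$, the block $R(Q,\nu)\times\nu$ is kept, and no smaller scale contributes on $Q\times\nu$. At the centre of $R(Q,\nu)$ we have $w=\frac12$ on $\nu$. At the lowest corner of $Q$, all bumps of scale at least $k$ vanish, so $w=0$ on $\nu$. Thus $u(\nu)-l(\nu)\ge\operatorname{vol}(\nu)/2$, and (6) gives a gap of at least $3/32$ throughout $Q$. □

| Smoothness | Grids | Arbitrary refining sequences |
|---|---|---|
| $\alpha<K/(2p)$ | can fail at every state | can fail at every state |
| $\alpha=K/(2p)$ | can fail | can fail |
| $K/(2p)<\alpha<K/p$ | $\delta^{\min\{1,\,2\alpha-K/p\}}$ | can fail |
| $\alpha>K/p$, or $\alpha=K$ and $p=1$ | $\delta^{\min\{1,\alpha\}}$ | $\delta^{\min\{1,\alpha\}}$ |

Table 1: Worst-case order of the gap for $(\alpha,p)$-smooth kernels, Lipschitz costs and a fixed horizon.

Table 1 collects Theorems 4 and 5. For kernels that are Lipschitz in total variation, it gives linear convergence on all partitions when $K=1$. Convergence can fail on dyadic grids when $K=2$, and it can fail at every state when $K\ge3$. Yet all these examples satisfy the continuity hypothesis of [7].

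## 6 Conclusion

We have replaced the continuity hypothesis of [8] by a semicontinuity condition that is necessary and sufficient for all atomless kernels. On grids, exact intervals converge almost everywhere for Lipschitz systems with densities, and their convergence exponent is determined for every Hölder class in $L^p$. For adaptive refinement, Theorem 5(b) shows that small regions alone are not enough: their number must also be controlled.

Some questions remain. In the borderline case $\alpha=K/p$ with $p>1$, we have not determined whether the logarithm in Theorem 4 is needed. Our results concern bounded horizons and exact intervals, and they do not settle the convergence of the sample-based learning algorithms of [8].
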